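# Stochastic Approximation with Two Time Scales: The Differential Inclusion Is Sharp

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the fast iterates of a two time scale scheme do not converge, the slow iterates follow a differential inclusion that averages over all invariant measures of the fast dynamics. It has been suggested that noise should select a smaller inclusion. We show that this fails for generic systems in an open set of smooth systems: the possible limits are dense in the rest points of the inclusion, and no smaller closed inclusion is valid for all constant shifts of the slow drift. When the fast dynamics is a noisy quadratic map, we find what is selected. The slow iterate then halts at every chaotic parameter where invariant measures on the attractor can push it both ways, whatever the drift of the physical measure.

## 1. Introduction

Consider the coupled iterations in $\mathbb R^d\times\mathbb R^s$
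$$
\begin{aligned}
x(n+1)&=x(n)+a(n)[h(x(n),y(n))+M(n+1)],\\
y(n+1)&=y(n)+b(n)[g(x(n),y(n))+M'(n+1)],
\end{aligned}\tag{1}
$$
where:

1. The *system* $(h,g)$ lies in the space $\mathcal X^r$ of pairs for which $h(x,y)+x$ and $g(x,y)+y$ are bounded, with bounded continuous derivatives up to order $r$. Here $2\le r<\infty$ is fixed, and $\mathcal X^r$ has the complete metric of uniform $C^r$ convergence.
2. The pairs $(M(n),M'(n))$ are i.i.d. and independent of the initial state, with zero mean, finite variance and full support.
3. The step sizes satisfy $\sum a(n)=\sum b(n)=\infty$ and $\sum a(n)^2<\infty$. Their ratio $\epsilon(n):=b(n)/a(n)$ decreases to $0$, with $\epsilon(n+1)/\epsilon(n)=1-o(a(n))$.

Gaussian noise with $a(n)=(n+1)^{-\alpha}$ and $b(n)=(n+1)^{-\beta}$, $\frac12<\alpha<\beta\le1$, is an example.

The classical theory [6] requires the fast ODE $\dot x=h(x,y)$ to have a globally attracting equilibrium. Borkar [8] removed this requirement. Let $\Phi^y_t$ be the flow of the fast ODE and $J_y$ its set of invariant probability measures. He shows that the slow iterates approach an internally chain transitive set of
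$$
\dot y\in H(y):=\Big\{\int g(x,y)\,\eta(dx):\eta\in J_y\Big\}.\tag{2}
$$
Related inclusions appear in [1], [7], [25]. The set $J_y$ can be very large, since it includes every unstable periodic orbit. Borkar ends by suggesting that noise should allow one to pass to proper subsets of $J_y$ and $H(y)$, and poses the problem of finding the selection principle.

There is good evidence for this suggestion. Stochastic approximation avoids unstable equilibria [21]. Uniformly hyperbolic fast motions are averaged by their Sinai–Ruelle–Bowen measure [16]. Small noise selects particular measures in the diffusion models of [2] and [18].

To make the question precise, call a set-valued map $H'\subset H$ a *selection rule* if it has a closed graph and has the following property for each $c\in\mathbb R^s$:
$$
\text{when $g$ is replaced by $g-c$,}\quad c\in H'(\lim_n y(n))\ \text{ a.s. on the event that $y(n)$ converges.}
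$$
This asks very little. Any restriction of $y\mapsto J_y$ with closed graph for which Borkar's theorem remains true gives a selection rule. A closed graph is the standard hypothesis in the theory of differential inclusions.

We prove three results.

* Let $d=3$ and let $s$ be arbitrary. For a generic system, take any invariant measure with zero slow drift on a dissipative horseshoe with a homoclinic tangency. Then, with positive probability, the algorithm converges to a limit arbitrarily close to that parameter and measure (Theorem 4.1).
* For generic systems in a nonempty open subset of $\mathcal X^r$, the support of $\lim y(n)$ is exactly $\{y:0\in H(y)\}$, a set with nonempty interior. Moreover, **$H$ is the only selection rule** (Theorem 4.3). This answers Borkar's question in the negative.
* When the fast component is a noisy quadratic map, no Baire genericity is needed. Noise selects the attractor, but removes none of the drifts given by measures on a chaotic attractor. The slow iterate stops wherever these drifts have both signs (Theorem 5.4).

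It is classical that attracting cycles accumulate near homoclinic tangencies [20], and that natural measures of quadratic maps depend wildly on the parameter [10], [14], [23]. Those results concern a frozen parameter. Here the parameter moves, and it would ordinarily drift out of the tiny window in which a given cycle exists. Our main task is to show that such windows can hold it. A related effect, called adaptation to the edge of chaos, was observed numerically in [19] for a different feedback law.

## 2. Preliminaries

Let $\tau(n):=\sum_{k<n}a(k)$, $t(n):=\sum_{k<n}b(k)$, and
$$
\rho(n):=\sup_{m\ge n}\Big\|\sum_{k=n}^m a(k)\,(M(k+1),M'(k+1))\Big\|.
$$
By martingale convergence, $\rho(n)\to0$ a.s. The iterates are a.s. bounded. Indeed, $\tilde x(n):=x(n)+\sum_{k\ge n}a(k)M(k+1)$ satisfies $\tilde x(n+1)=(1-a(n))\tilde x(n)+O(a(n))$, and the same argument applies to $y(n)$.

For $T>0$, put $n':=\min\{m:\tau(m)\ge\tau(n)+T\}$ and $g_T(x,y):=\frac1T\int_0^Tg(\Phi^y_tx,y)\,dt$.

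**Lemma 2.1.** *Given $T$ and a bounded set $B$, there are deterministic $C$ and $\delta_n\to0$ with the following property. If $(x(n),y(n))\in B$ and $\rho(n)\le1$, then for $n\le k\le n'$ each of*
$$
\|y(k)-y(n)\|,\qquad \|x(k)-\Phi^{y(n)}_{\tau(k)-\tau(n)}x(n)\|,\qquad \Big\|\frac{y(n')-y(n)}{t(n')-t(n)}-g_T(x(n),y(n))\Big\|
$$
*is at most $C\rho(n)+\delta_n$.*

*Proof.* Summation by parts gives $\|\sum_{k=n}^mb(k)M'(k+1)\|\le\epsilon(n)\rho(n)$. Gronwall's inequality keeps the iterates in a fixed bounded set on $[n,n']$, so the first quantity is $O(\epsilon(n))$. A second application bounds the second quantity by $C(\rho(n)+\epsilon(n)+\sup_{k\ge n}a(k))$.

By assumption 3, $\epsilon(k)/\epsilon(n)\to1$ uniformly on $[n,n']$. Hence $t(n')-t(n)=\epsilon(n)(T+o(1))$. Summing the slow recursion and dividing by this quantity gives a Riemann sum for $g_T$, with errors of the stated size. ∎

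The next lemma is the part of Borkar's theorem that we need.

**Lemma 2.2.** *Almost surely, if $y(n)\to y$, then $0\in H(y)$.*

*Proof.* Otherwise there is a vector $w$ with $\langle w,\cdot\rangle>2$ on the compact convex set $H(y)$. Limits of occupation measures of long orbit segments are invariant. Thus for some $T$ we have $\langle w,g_T(x,y)\rangle>2$ on a ball containing all the $x(n)$. By Lemma 2.1, $\langle w,y(n')-y(n)\rangle\ge t(n')-t(n)$ for all large $n$. This contradicts convergence, since $t(n)\to\infty$. ∎

Write $\eta_\gamma$ for the invariant probability measure on a periodic orbit $\gamma$. Suppose that $\gamma$ is a periodic orbit of $\Phi^{y^*}$ whose nontrivial multipliers lie inside the unit circle. It has a continuation $\gamma(y)$ for $y$ near $y^*$, and
$$
G_\gamma(y):=\int g(x,y)\,\eta_{\gamma(y)}(dx)
$$
is $C^1$. Call $(y^*,\gamma)$ a *stable pair* if $G_\gamma(y^*)=0$ and $DG_\gamma(y^*)$ is Hurwitz, that is, all its eigenvalues have negative real part. By the implicit function theorem, stable pairs persist and move continuously under perturbation in $\mathcal X^r$.

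Let $\eta_n:=\tau(n)^{-1}\sum_{k<n}a(k)\delta_{x(k)}$. Say that $(y,\eta)$ is *attained* if $P(y(n)\to y,\ \eta_n\to\eta)>0$. The next proof adapts the usual argument for convergence to an attractor with positive probability [3].

**Lemma 2.3.** *If $(y^*,\gamma)$ is a stable pair, then $(y^*,\eta_\gamma)$ is attained.*

*Proof.* Choose a positive definite quadratic form $Q$ in $y-y^*$ and $c,v>0$ such that $\langle\nabla Q,G_\gamma\rangle\le-cQ$ on $Y:=\{Q\le v\}$. For small $v$, a compact neighbourhood $\mathcal N$ of $\gamma$ is attracted to $\gamma(y)\subset\operatorname{int}\mathcal N$ uniformly in $y\in Y$. Hence $g_T\to G_\gamma$ uniformly on $\mathcal N\times Y$.

Fix $0<\theta\le v$ and take $T$ large. Suppose that $n$ is large, $\rho(n)$ is small and $(x(n),y(n))\in\mathcal N\times Y$. With $\Delta:=t(n')-t(n)$, Lemma 2.1 gives
$$
x(n')\in\mathcal N,\qquad Q(y(n'))\le(1-c\Delta)Q(y(n))+c\Delta\theta.\tag{3}
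$$
In particular $y(n')\in Y$, so (3) can be iterated.

First take $\theta=v$. For large $n_0$, the event that $\sup_{n\ge n_0}\rho(n)$ is small enough has positive probability. It is independent of the event $(x(n_0),y(n_0))\in\mathcal N\times Y$, which has positive probability by the support assumption. On their intersection, the iterates visit $\mathcal N\times Y$ at arbitrarily late times.

Since $\rho(n)\to0$, we can restart (3) at such a time with any $\theta>0$. This gives $\limsup Q(y(n))\le\theta$, so $y(n)\to y^*$. The second estimate of Lemma 2.1, with $T$ arbitrarily large, then gives $\eta_n\to\eta_\gamma$. ∎

## 3. Stable cycles on the fast time scale

Let $d=3$ in this section and the next. A *horseshoe* is a compact, transitive, locally maximal hyperbolic set that has no equilibria and is not a single orbit. It is *dissipative* if the multipliers $|\nu|<1<|\lambda|$ of each of its periodic orbits satisfy $|\lambda\nu|<1$. It *has a tangency* if the unstable manifold of one of its orbits meets the stable manifold of one of its orbits non-transversally.

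We use four known facts. The last three are stated in the literature for surface maps, and apply to flows through Poincaré maps.

* **(F1)** Periodic orbit measures are dense among the invariant probability measures on a horseshoe [22].
* **(F2)** Let $p$ be a periodic orbit in a horseshoe with a tangency. Arbitrarily $C^r$-close to the vector field there is a $C^\infty$ field for which the continuation of $p$ has a homoclinic tangency of any prescribed order ([12]; see also Section 2 of [24]).
* **(F3)** Consider a smooth family of surface maps with a saddle for which $\log|\lambda|/\log|\nu|$ is irrational at the parameter $y_0$. For any finite $k$, the family is linearizable near the saddle and near $y_0$, in coordinates jointly $C^k$ in the point and the parameter [15].
* **(F4)** There is an orientation preserving, area contracting embedding of a disc in its interior with a horseshoe whose continuation has a tangency for every $C^2$-close map [20].

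We also use a standard local surgery. Let $T_y$ be the transition map between two cross sections along a finite orbit segment. Let $R_y$ be a family of affine maps of the arrival section, close to the identity. Then $T_y$ can be replaced by $R_y\circ T_y$ near the given point, by a change of $h$ in a fixed small flow box. To do this, add to $h$ a cut-off generator of the linear isotopy from the identity to $R_y$. The $C^r$ size of the change tends to zero as $R\to\mathrm{id}$.

The following lemma is due to Fisher and Fuller [11].

**Lemma 3.1.** *If the leading principal minors $D_1,\dots,D_s$ of a real matrix $A$ are nonzero, there are arbitrarily small diagonal matrices $\Theta$ such that $\Theta A$ is Hurwitz.*

*Proof.* Put $D_0=1$ and $\theta_j=-t^jD_{j-1}/D_j$. The sum of the principal $j\times j$ minors of $\Theta A$ is $(-1)^jt^{j(j+1)/2}(1+O(t))$. By the Newton polygon, the eigenvalues are $-t^j(1+o(1))$, $1\le j\le s$, as $t\downarrow0$. ∎

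Our key perturbation result uses a cycle that passes near $2s$ tangencies. Each consecutive pair of passages amplifies one linear function of $y$, with a gain whose sign we can choose.

**Theorem 3.2.** *Let $\eta\in J_{y_0}$ be supported on a dissipative horseshoe with a tangency, and suppose that $\int g(x,y_0)\,\eta(dx)=0$. Let $O$ be an open neighbourhood of $\eta$. Then there are systems arbitrarily close to $(h,g)$ in $\mathcal X^r$ that have a stable pair $(y_0,\gamma)$ with $\eta_\gamma\in O$.*

*Proof.* We make finitely many perturbations, each as small as we please.

*Step 1: a normal form.* By (F1), choose a periodic orbit $p$ in the horseshoe with $\eta_p\in O$ and $\int g(\cdot,y_0)\,d\eta_p$ small. Make $(h,g)$ smooth on a large compact set, with $h(\cdot,y_0)$ given by (F2) and having a tangency of order greater than $r$.

In a cross section, $W^u(p)$ is locally the graph over $W^s(p)$ of a function whose $r$-jet vanishes. Cutting this function off on a short interval is a $C^r$-small perturbation, after which the two manifolds share an arc. We thus obtain $2s$ distinct orbits $\Gamma_i$, $i\in\mathbb Z/2s\mathbb Z$, of homoclinic tangency.

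Change the multipliers of $p$ slightly so that (F3) applies, and restore the $2s$ tangencies by surgery. Subtract a small constant from $g$ so that
$$
\int g(x,y_0)\,\eta_p(dx)=0.\tag{4}
$$

A cross section to $p$ now has coordinates, as smooth as we need, in which the return map is $(u,v)\mapsto(\lambda(y)u,\nu(y)v)$. Write $\lambda,\nu$ for the values at $y_0$. The orbit $\Gamma_i$ passes through a point $(u_i,0)$ and later through a point $(0,v_i)$. Let $T_i=(U_i,V_i)(u,v,y)$ be the transition map between neighbourhoods of these points. At $(u_i,0,y_0)$ we have
$$
U_i=0,\qquad \partial_uU_i=0,\qquad B_i:=\partial_uV_i\ne0 .
$$
Fix disjoint small flow boxes, one on each transition, each meeting $p\cup\bigcup\Gamma_i$ in a single arc. Further perturbations take place in these boxes, except for one more constant subtracted from $g$.

*Step 2: the gains.* Let $\hat g(u,v,y)$ be the time integral of $g$ from $(u,v)$ to its next return near $p$. Let $\hat g_i(u,v,y)$ be the integral along the $i$-th transition. At $y=y_0$, define the row vector $k_i:=D_yU_i(u_i,0)$ and the column vector
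$$
\ell_i:=\sum_{m\ge1}\lambda^{-m}\partial_u\hat g(\lambda^{-m}u_i,0)+\partial_u\hat g_i(u_i,0)+B_i\sum_{m\ge0}\nu^m\partial_v\hat g(0,\nu^mv_i).
$$

These vectors can be perturbed independently. Surgery with $R_y(u,v)=(u+\langle\kappa,y-y_0\rangle,v)$ adds $\kappa$ to $k_i$ without changing $h(\cdot,y_0)$. Adding to $g$ a function supported in the $i$-th box changes $\partial_u\hat g_i$ by any small vector.

Let $K$ have rows $k_{2j-1}$ and let $L$ have columns $\ell_{2j+1}$, for $1\le j\le s$. We may assume that all leading principal minors of $KL$ are nonzero. The matrices $L\Theta K$ and $\Theta KL$ have the same spectrum. By Lemma 3.1 we can therefore fix a small $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_s)$ such that $L\Theta K$ is Hurwitz. Put $\vartheta_{2j-1}:=0$ and $\vartheta_{2j}:=\theta_j$.

*Step 3: closing an orbit.* Let $N$ be large. By surgery, replace $T_i$ with $\tilde T_i=(\tilde U_i,\tilde V_i):=R_i\circ T_i$, where
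$$
R_i(u,v)=(u+c_i(v-v_i)+c_i',\ v+c_i'').
$$
Choose the three constants so that, at the point $(u_i,\nu^Nv_{i-1},y_0)$,
$$
\tilde T_i=(\lambda^{-N}u_{i+1},v_i),\qquad\partial_u\tilde U_i=\vartheta_i.\tag{5}
$$
As $N\to\infty$, we have $c_i',c_i''\to0$ and $c_i\to\vartheta_i/B_i$. Thus the perturbation is small, and for odd $i$ it tends to zero.

By (5), there is a periodic orbit $\gamma_N$ that makes the $2s$ transitions in order, with $N$ turns near $p$ between consecutive ones. For large $N$ these turns miss the boxes. Clearly $\eta_{\gamma_N}\to\eta_p$. Subtract from $g$ its $\eta_{\gamma_N}$-mean at $y_0$, which tends to zero by (4).

*Step 4: linearization.* For $y$ near $y_0$, nearby orbits obey
$$
\bar u_{i+1}=\lambda(y)^N\,\tilde U_i(\bar u_i,\nu(y)^N\bar v_{i-1},y),\qquad \bar v_i=\tilde V_i(\bar u_i,\nu(y)^N\bar v_{i-1},y).
$$
Let $\xi_i,\zeta_i,dy$ be variations of $\bar u_i,\bar v_i,y$ along $\gamma_N$. Using (5), we get
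$$
\begin{aligned}
\xi_{i+1}&=\lambda^N\vartheta_i\,\xi_i+O(|\lambda\nu|^N)\,\zeta_{i-1}+\big(\lambda^ND_y\tilde U_i+O(N)\big)\,dy,\\
\zeta_i&=(B_i+o(1))\,\xi_i+O(|\nu|^N)\,\zeta_{i-1}+O(1)\,dy .
\end{aligned}
$$
Define $(\hat\xi_i,\hat\zeta_i)$ by dividing $(\xi_i,\zeta_i)$ by $\lambda^{2N}$ for odd $i$, and by $\lambda^N$ for even $i$. Recall that $|\lambda\nu|<1$, and that $\vartheta_i$ is exactly zero for odd $i$. The coefficients of the rescaled equations therefore converge to those of
$$
\hat\xi_{i+1}=\vartheta_i\hat\xi_i+\mathbf 1\{i\text{ odd}\}\,k_i\,dy,\qquad\hat\zeta_i=B_i\hat\xi_i.\tag{6}
$$

When $dy=0$, the map $(\hat\xi_i,\hat\zeta_{i-1})\mapsto(\hat\xi_{i+1},\hat\zeta_i)$ in (6) is lower triangular with diagonal $(\vartheta_i,0)$. Its product over a period is nilpotent. So both multipliers of $\gamma_N$ tend to $0$, and $\gamma_N$ is attracting for large $N$.

It also follows that the periodic solution of the rescaled equations is unique and converges to that of (6). This solution gives the derivative of the continuation of $\gamma_N$. In the limit,
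$$
\hat\xi_{2j}=k_{2j-1}\,dy,\qquad\hat\xi_{2j+1}=\theta_jk_{2j-1}\,dy.\tag{7}
$$

*Step 5: the averaged drift.* The integral of $g$ around $\gamma_N(y)$ is
$$
S(y)=\sum_i\Big[\hat g_i(\bar u_i,\nu(y)^N\bar v_{i-1},y)+\sum_{m=0}^{N-1}\hat g(\lambda(y)^{m-N}\bar u_{i+1},\nu(y)^m\bar v_i,y)\Big].
$$
Here $\hat g$ and $\hat g_i$ refer to the perturbed system. They are bounded in $C^1$. Moreover $\hat g$, and $\hat g_i$ for odd $i$, converge in $C^1$ to the functions of Step 2.

Differentiate at $y_0$. The explicit dependence on $y$ contributes $O(N)$. The coefficients of $\xi_i$ and $\zeta_i$ are bounded by geometric series, so even indices contribute $O(|\lambda|^N)$. For odd indices we use dominated convergence, (6) and (7), and obtain
$$
\lambda^{-2N}DS(y_0)\longrightarrow\sum_{j=1}^s\ell_{2j+1}\theta_jk_{2j-1}=L\Theta K .
$$
Since $S(y_0)=0$, the matrix $DG_{\gamma_N}(y_0)$ equals $DS(y_0)$ divided by the period. It is therefore Hurwitz for large $N$, and $(y_0,\gamma_N)$ is a stable pair. ∎

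**Remark 1.** Nothing was assumed about $D_yg$. The stability of the slow variable comes entirely from the response of the fast cycle.

## 4. Limits on the slow time scale

**Theorem 4.1.** *There is a dense $G_\delta$ set $\mathcal G\subset\mathcal X^r$, independent of the noise and the step sizes, such that the following holds for $(h,g)\in\mathcal G$. Let $y\in\mathbb R^s$, and let $\eta\in J_y$ be supported on a dissipative horseshoe with a tangency, with $\int g(x,y)\,\eta(dx)=0$. Then $(y,\eta)$ is a limit of attained pairs.*

*Proof.* We use a category argument of Newhouse's type. Let $O$ range over a countable base of $\mathbb R^s\times\mathcal P(\mathbb R^3)$, where $\mathcal P$ denotes probability measures with the weak topology. Let $\mathcal U_O$ be the open set of systems that have a stable pair $(y^*,\gamma)$ with $(y^*,\eta_\gamma)\in O$. Its boundary is closed and nowhere dense, so $\mathcal G:=\bigcap_O(\mathcal X^r\setminus\partial\mathcal U_O)$ is a dense $G_\delta$.

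If $(y,\eta)\in O$ is as in the statement, Theorem 3.2 gives $(h,g)\in\overline{\mathcal U_O}$. Since $(h,g)\in\mathcal G$, it lies in $\mathcal U_O$. Now apply Lemma 2.3. ∎

For an exact converse we need systems in which such measures account for all of $H$. The argument below follows the idea of locking in ergodic optimization [27].

**Lemma 4.2.** *There is a nonempty open set $\mathcal U\subset\mathcal X^r$ such that, for $(h,g)\in\mathcal U$ and every $y$:*

*(i) $H(y)$ is an $s$-dimensional simplex, and $y+H(y)$ contains a fixed ball about $0$;*

*(ii) every point of $H(y)$ is the mean of $g(\cdot,y)$ under an invariant measure on a dissipative horseshoe with a tangency.*

*Proof.* Suspend the map of (F4) in a solid torus in $\mathbb R^3$. Extend the result to a field $h_0(x)$ that equals $-x$ far away. Choose distinct periodic orbits $p_0,\dots,p_s$ in the horseshoe, with small disjoint compact neighbourhoods $\mathcal N_i$. We keep the notation $p_i$ for their continuations.

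By hyperbolicity, an orbit segment $x[0,T]\subset\mathcal N_i$ satisfies $\operatorname{dist}(x(t),p_i)\le C(e^{-ct}+e^{-c(T-t)})$, uniformly for fields near $h_0$. Comparing each turn with one period of $p_i$ gives, for any $C^1$ function $\varphi$,
$$
\Big\|\int_0^T(\varphi(x(t))-\bar\varphi_i)\,dt\Big\|\le C\|\varphi\|_{C^1},\qquad\bar\varphi_i:=\int\varphi\,d\eta_{p_i}.\tag{8}
$$

Let $\chi_i$ be smooth with values in $[0,1]$, equal to $1$ near $p_i$ and supported in $\operatorname{int}\mathcal N_i$. Put $\chi:=1-\sum\chi_i$. Let $e_0,\dots,e_s$ be the vertices of a simplex with $0$ in its interior, and set
$$
g_0(x,y):=\sum_i\chi_i(x)e_i-y .
$$
Let $\mathcal U$ be the ball of small radius $\delta$ about $(h_0,g_0)$.

Fix $(h,g)\in\mathcal U$ and $y$. Put $\varphi:=g(\cdot,y)-g_0(\cdot,y)$, $e_i':=e_i+\bar\varphi_i$ and $\psi:=\varphi-\sum\chi_i\bar\varphi_i$. We claim that along any orbit
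$$
\Big\|\int_0^T\psi(x(t))\,dt\Big\|\le C\delta\Big(1+\int_0^T\chi(x(t))\,dt\Big).\tag{9}
$$
Consider the maximal stays in some $\mathcal N_i$ that meet $\operatorname{supp}\chi_i$. Outside these stays, $\chi=1$ and $\|\psi\|\le\delta$. During one of them, $\psi=(\varphi-\bar\varphi_i)+\chi\bar\varphi_i$, and the first term contributes at most $C\delta$ by (8). Every such stay except possibly the first includes a passage from $\partial\mathcal N_i$ to $\operatorname{supp}\chi_i$. This passage takes a time bounded below, during which $\chi=1$. This proves (9).

Integrate (9) over initial points with law $\eta\in J_y$, divide by $T$ and let $T\to\infty$. We get $\int\psi\,d\eta=z\int\chi\,d\eta$ for some $z$ with $\|z\|\le C\delta$. Hence
$$
y+\int g\,d\eta=\sum_ie_i'\int\chi_i\,d\eta+z\int\chi\,d\eta .
$$
For small $\delta$, the point $z$ lies in the simplex spanned by the $e_i'$, and so does the right side. Conversely, $\eta_{p_i}$ gives the vertex $e_i'$. Thus $y+H(y)$ is this simplex, and all its points come from convex combinations of the $\eta_{p_i}$. ∎

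Our main result for (1) follows.

**Theorem 4.3.** *For every $s\ge1$ and $2\le r<\infty$, there is a dense $G_\delta$ subset of $\mathcal U$ on which the following hold, for every noise and all step sizes allowed in Section 1.*

*(i) The points to which $y(n)$ converges with positive probability form a dense subset of $E:=\{y:0\in H(y)\}$, and $E$ has nonempty interior. The law of $\lim y(n)$, on the event of convergence, has support exactly $E$.*

*(ii) Every selection rule $H'$ satisfies $H'(y)=H(y)$ for all $y\in\mathbb R^s$.*

*Proof.* Take those $(h,g)\in\mathcal U$ for which $(h,g-c)\in\mathcal G$ for every $c\in\mathbb Q^s$.

Let $c\in H(y)\cap\mathbb Q^s$. By Lemma 4.2(ii) and Theorem 4.1, $y$ is a limit of points $y_k$ to which the scheme with drift $g-c$ converges with positive probability. For $c=0$ this proves (i), in view of Lemmas 2.2 and 4.2(i) and the fact that $E$ is closed.

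For (ii), we have $c\in H'(y_k)$, and hence $c\in H'(y)$ because the graph is closed. Rational points are dense in the simplex $H(y)$, and $H'(y)$ is closed. ∎

**Remark 2.** There is no conflict with results on the avoidance of unstable sets. The limits constructed here are attracting cycles. The theorem says that their drifts approximate those of all invariant measures, so discarding the unstable measures does not shrink a closed inclusion.

## 5. Chaotic Markov noise

Borkar [8] also raises the case of Markov noise on a general state space with non-unique stationary distributions. In this setting we can treat an explicit family with probability one.

Let $f_y(z):=1-yz^2$, with $y$ in a compact interval $Y\subset(0,2)$. Take $I:=[-z_0,z_0]$, with $z_0>1$ so close to $1$ that $f_y(I)\subset\operatorname{int}I$ for all $y\in Y$. Consider
$$
\begin{aligned}
Z(n+1)&=f_{y(n)}(Z(n))+\sigma(n)M(n+1),\\
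y(n+1)&=\Pi\big(y(n)+b(n)[g(Z(n),y(n))+M'(n+1)]\big),
\end{aligned}\tag{10}
$$
where $\Pi$ is the projection onto $Y$. We now assume the following.

1. The function $g:I\times Y\to\mathbb R$ is Lipschitz, and $b(n)=(n+1)^{-\beta}$ with $\frac12<\beta\le1$.
2. The sequences $M$ and $M'$ are i.i.d., independent of each other and of the initial state. The first is bounded and has a bounded density. The second has zero mean, finite variance and full support.
3. We have $\sigma(n)\to0$ and $\log(1/\sigma(n))=O(\log n)$, and $\sigma(n)$ is small enough to keep $Z(n)$ in $I$.

The noise level may decrease arbitrarily slowly, so annealing schedules are included.

A *trapping set* for $f_y$ is a relatively open $V\subset I$ that meets the orbit of $0$ and satisfies $f_y(\overline V)\subset V$. Finite intersections of trapping sets are trapping, and each trapping set contains the closure of another. Their intersection $A_y$, the *attractor*, is therefore compact and forward invariant, and each of its neighbourhoods contains a trapping set.

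Let $J_y^*$ be the set of invariant probability measures on $A_y$, and define $H^*(y)$ from $J^*_y$ as in (2). Trapping sets persist under small changes of $y$, so $H^*$ has a closed graph.

Call $y$ *regular* if $f_y$ has a cycle with multiplier of modulus less than one. Call $y$ *chaotic* if $A_y=\bigcup_{j<q}f_y^j(I_0)$, where $I_0$ is a compact interval with $0$ in its interior and $f_y^q:I_0\to I_0$ is topologically exact. Exactness means that every nondegenerate subinterval is eventually mapped onto $I_0$.

We use the following facts.

* **(F5)** A non-repelling cycle attracts the orbit of $0$, and attracts at least a one-sided neighbourhood of each of its points. At a regular parameter, $0$ lies in the immediate basin of the cycle (Singer; Chapter II of [9]).
* **(F6)** A compact forward invariant set that contains neither $0$ nor a non-repelling cycle is uniformly expanding and has Lebesgue measure zero (Chapter III of [9]).
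* **(F7)** The regular parameters are open and dense [13], [17].
* **(F8)** At a chaotic parameter, periodic orbit measures are dense in $J_y^*$. This follows from the specification property of mixing interval maps [5].

At a regular parameter, $A_y$ is the attracting cycle, and we write $H^*(y)=\{G(y)\}$. Apart from countably many parameters, either $y$ is chaotic or $J_y^*$ is a single point [9]. So the selection question concerns the chaotic parameters.

We first show that the fast variable enters a trapping set quickly, despite its feedback on $y$. Let $\mathcal F_n$ denote the past at time $n$.

**Lemma 5.1.** *Let $V$ be a trapping set for $f=f_{y_0}$. There are a neighbourhood $W$ of $y_0$ and constants $C$ and $\theta<1$ such that, for all large $n$ and all $l$,*
$$
P\big(y(k)\in W\text{ and }Z(k)\notin V\text{ for }n<k\le n+l\ \big|\ \mathcal F_n\big)\le C\theta^l/\sigma(n).
$$

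*Proof.* Let $\Lambda$ be the set of points of $I$ whose $f$-orbit never enters $V$. By (F5) and (F6), it is uniformly expanding and null.

Each $z\in\Lambda$ lies in an open interval that $f^m$ maps onto an interval of fixed length, with distortion bounded independently of $z$ and $m$. These intervals shrink uniformly as $m\to\infty$. Choose a finite subcover $E_1,E_2,\dots$ of $\Lambda$ with multiplicity at most two, and put $\omega_j:=\inf_{E_j}|(f^m)'|$. Since $\Lambda$ is compact and null, $\sum1/\omega_j\le C\sum|E_j|\to0$. Fix $m$ such that
$$
\sum_j1/\omega_j\le\tfrac14.\tag{11}
$$

Some iterate $f^{m'}$ maps the compact set $I\setminus\bigcup E_j$ into $V$. This remains true for (10) while $y(k)\in W$, provided $W$ is small and $n$ is large. On the event in the statement, therefore, $Z(k)\in\bigcup E_j$ for $n<k\le n+l-m'$.

Condition on $\mathcal F_n$ and on all noise variables except $M(n+1)$. Let $p:=\lfloor(l-m'-1)/m\rfloor$, which we may assume positive. Compare two trajectories in the event that lie in the same interval $E_{j_i}$ at each time $n+1+im$, $0\le i<p$. Write $\Delta Z$ and $\Delta y$ for their differences, so that $\Delta y(n+1)=0$.

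Suppose that $|\Delta y(k)|\le c|\Delta Z(k)|$ at one of these times $k$, where $c$ is a small constant. Since $g$ and $\Pi$ are Lipschitz, during the next $m$ steps
$$
|\Delta y|\le(c+C_mb(n))|\Delta Z(k)|\le2c|\Delta Z(k)|
$$
for large $n$. With the intervening parameters held fixed in $W$, the derivative of $Z(k+m)$ with respect to $Z(k)$ has modulus at least $\frac34\omega_{j_i}$ on $E_{j_i}$. Hence, for small $c$,
$$
|\Delta Z(k+m)|\ge(\tfrac34\omega_{j_i}-C_mc)|\Delta Z(k)|\ge\tfrac12\omega_{j_i}|\Delta Z(k)|.
$$
As $\omega_{j_i}\ge4$, the inequality $|\Delta y|\le c|\Delta Z|$ holds again at time $k+m$.

The values of $Z(n+1)$ with a given itinerary thus form a set of diameter at most $|I|\prod_i(2/\omega_{j_i})$. By (11), the total measure over all itineraries is at most $2^{-p}|I|$. The conditional density of $Z(n+1)$ is at most $C/\sigma(n)$, and the claim follows. ∎

**Lemma 5.2.** *Let $y_0\in\operatorname{int}Y$ and $\max H^*(y_0)<0$. There are an open interval $W\ni y_0$ and $c>0$ such that the following holds for each $\delta>0$. With conditional probability tending to one as $N\to\infty$, uniformly in the state at time $N$, all later steps of $y(\cdot)$ have size at most $\delta$, and*
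$$
y(m)-y(n)\le-c\,(t(m)-t(n))+\delta\tag{12}
$$
*whenever $N\le n<m$ and $y(k)\in W$ for $n\le k\le m$. The symmetric statement holds if $\min H^*(y_0)>0$.*

*Proof.* Take $c$ with $\max H^*(y_0)<-3c$. Limits of occupation measures are invariant, so for some $L$,
$$
\frac1L\sum_{k<L}g(f_{y_0}^k(z),y_0)<-2c
$$
on $A_{y_0}$. The same inequality then holds on the closure of some trapping set $V$.

Take $W\subset\operatorname{int}Y$ small and $N$ large. While $y(k)\in W$, the fast variable cannot leave $V$. Also, any block of $L$ steps that starts in $V$ satisfies $\sum b(k)g(Z(k),y(k))\le-c\sum b(k)$.

Put $l_n:=\lceil\log^2n\rceil$. The bounds of Lemma 5.1 with $l=l_n$ are summable. So, with probability tending to one, every stay in $W$ from a time $n\ge N$ either ends or has $Z\in V$ within $l_n$ steps. These initial steps and the last incomplete block contribute an error $O(b(n)(l_n+L))\to0$.

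Finally, $\sup_{m\ge n\ge N}|\sum_{k=n}^mb(k)M'(k+1)|\to0$ in probability, by Kolmogorov's inequality. This gives both assertions. ∎

On the event of Lemma 5.2, no subinterval of $W$ of length greater than $3\delta$ is crossed upwards after time $N$. Thus $W$ acts as a one-way barrier.

The next lemma supplies barriers of both kinds. Making the critical orbit linger near a repelling cycle is a familiar device [10], [14], [23]. We need it at every chaotic parameter and from both sides.

**Lemma 5.3.** *Let $y_0\in\operatorname{int}Y$ be chaotic and $\eta\in J^*_{y_0}$. On each side of $y_0$ there are regular parameters tending to $y_0$ whose cycle measures tend to $\eta$.*

*Proof.* Put $c_n(y):=f_y^n(0)$. The convex set $J^*_{y_0}$ has no isolated points, so in (F8) we may discard finitely many cycles. We may thus assume that $\eta$ is carried by the orbit of a periodic point $p\in\operatorname{int}I_0$, with $c_n(y_0)\ne p$ for all $n$. By (F5) and exactness, $p$ is repelling. Let $\pi$ be twice its period.

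Let $W$ be a short closed interval with endpoint $y_0$, and let $p(y)$ be the continuation of $p$ over $W$. For $y\in W$, the map $f_y^\pi$ is increasing and uniformly expanding on a fixed interval about $p$.

By exactness, this interval contains points $w^-<p<w^+$ whose orbits hit $0$. Applying the implicit function theorem at the first hit, and shrinking $W$, we continue them to preimages $w^\pm(y)$ of $0$. Let $w_k^\pm(y)$ be their $k$-th preimages under this branch of $f_y^\pi$. They are continuous in $y$ and tend to $p(y)$ uniformly.

We claim that $c_n(y_1)=p(y_1)$ for some $n$ and some $y_1\in W$. Suppose not. By (F7), choose a regular $y'\in W$, with attracting cycle of period $m$. By (F5), the closed interval between $0$ and $c_m(y')$ lies in the basin of this cycle. It therefore contains no preimage of $p(y')$.

On the other hand, $c_m(y_0)\ne0$. By exactness there is a point $z$ strictly between $0$ and $c_m(y_0)$ with $f^j_{y_0}(z)=p$ for some $j$. Under our supposition, all real solutions of $f_y^j(z)=p(y)$, $y\in W$, are simple, and they are bounded. So $z$ continues to a function $z(y)$ on all of $W$. It never equals $0$ or $c_m(y)$, again by the supposition. Hence $z(y')$ lies between $0$ and $c_m(y')$. This contradiction proves the claim.

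Suppose that $c_n(y_0)>p$; the other case uses $w_k^-$. For large $k$, the function $c_n-w_k^+$ is positive at $y_0$ and negative at $y_1$, so it has a zero between them. At that parameter $0$ is periodic, so the parameter is regular. Its orbit follows that of $p(y)$ for $\pi k$ steps, and returns to $0$ with only a bounded number of other steps. As $k\to\infty$, every limit of the cycle measures is therefore the measure on the orbit of some $p(y)$, $y\in W$. Now let $W$ shrink to $y_0$. ∎

Call $g$ *nondegenerate* if $G$ does not vanish identically on any interval of regular parameters. For every $g$, the function $g-c$ is nondegenerate for all but countably many $c$.

**Theorem 5.4.** *The following hold for (10).*

*(i) If $g$ is nondegenerate, then $y(n)$ converges a.s. For any $g$, almost surely, a limit $y^*\in\operatorname{int}Y$ satisfies $0\in H^*(y^*)$.*

*(ii) Let $y_0\in\operatorname{int}Y$ be chaotic, with $0\in\operatorname{int}H^*(y_0)$. For every $\delta>0$ there is $\delta'>0$ such that*
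$$
\lim_{N\to\infty}\ \inf_{z\in I,\ |y-y_0|<\delta'}P\Big(\sup_{n\ge N}|y(n)-y_0|<\delta\ \Big|\ Z(N)=z,\ y(N)=y\Big)=1 .
$$
*If $g$ is nondegenerate, then $y_0$ lies in the support of $\lim y(n)$.*

*(iii) On $\operatorname{int}Y$, the map $H^*$ is a selection rule. Every selection rule contains $H^*(y)$ at each chaotic $y$ for which $H^*(y)$ is not a single point.*

*Proof.* (i) Cover $\{y\in\operatorname{int}Y:0\notin H^*(y)\}$ by countably many intervals $W$ from Lemma 5.2. Almost surely, for each of them and each rational $\delta>0$, the conclusion of that lemma holds for some $N$. By (12) and its symmetric form, $y(n)$ cannot converge to a point of any $W$.

Suppose that $g$ is nondegenerate and $\liminf y(n)<\limsup y(n)$. By (F7), the open interval between these two values meets some $W$. A subinterval of $W$ is then crossed infinitely often in both directions, which contradicts Lemma 5.2.

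(ii) The set $J^*_{y_0}$ contains measures with positive drift and measures with negative drift. By Lemma 5.3, there are regular parameters $y_-\in(y_0-\delta,y_0)$ and $y_+\in(y_0,y_0+\delta)$ with $G(y_-)>0>G(y_+)$. Take small barrier intervals about them, and choose $\delta'$ so that $(y_0-\delta',y_0+\delta')$ lies between the barriers. By Lemma 5.2, the probability of ever crossing either barrier outwards after time $N$ tends to zero, uniformly in the state.

Since $M'$ has full support, $P(|y(N)-y_0|<\delta')>0$ for every $N\ge1$. Together with (i), this gives the statement about the support.

(iii) The first claim follows from (i) applied to $g-c$. For the second, take $c\in\operatorname{int}H^*(y)$ with $g-c$ nondegenerate. By (ii), $y$ lies in the support of the limit for the drift $g-c$. A selection rule $H'$ has a closed graph, so $c\in H'(y)$. Such $c$ are dense in $H^*(y)$. ∎

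**Remark 3.** Take $g(z,y)=z-c$ with $\frac25\le c\le\frac12$. This is the Robbins–Monro scheme for tuning $y$ until the long-run mean of $Z$ equals $c$.

Let $y$ be any parameter for which $f_y$ is exact on $[1-y,1]$. Then $y>\frac54$ and $A_y=[1-y,1]$. This interval carries every invariant measure in $I$, so $H^*(y)=H(y)$. The fixed point in $A_y$ exceeds $\frac12$, and the two-cycle has mean $1/(2y)<\frac25$. So Theorem 5.4(ii) applies at every such $y\in\operatorname{int}Y$, for every such $c$.

For a set of these parameters of positive Lebesgue measure, the small noise limit exists and is an absolutely continuous invariant measure [4], [26]. Averaging against it predicts that the slow iterate moves at nonzero speed, except for at most one value of $c$. In fact, the total displacement of an iterate started there at time $N$ tends to zero in probability.

## 6. Extensions and open directions

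Theorem 4.3 recovers $H$ from its rest points under constant shifts of the drift. It does not say that every internally chain transitive set of (2) is approximated by limit sets of the algorithm. Our cycles are constructed only on tiny sets of parameters, so that would need a different construction.

The genericity in Section 4 is topological. We do not know whether infinitely many limits occur for a set of systems of positive measure in typical finite-dimensional families. Theorem 5.4 needs no such genericity, but its fast component runs in discrete time. To extend it to flows with Hénon-like attractors, one would need a substitute for (F5) and (F6), which ensure that a window captures the fast variable before the slow one crosses it.

Finally, Theorem 5.4 describes the support of the limit but not its law. Narrow windows become effective only at late times. It would be useful to know how the distance travelled before halting depends on $b(N)$ and $\sigma(N)$.

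## References

[1] Artstein, Z. and Vigodner, A., 1996. "Singularly perturbed ordinary differential equations with dynamic limits", *Proceedings of the Royal Society of Edinburgh A* 126, 541–569.

[2] Athreya, S. R., Borkar, V. S., Kumar, K. S. and Sundaresan, R., 2018. "Simultaneous small noise limit for singularly perturbed slow-fast coupled diffusions", arXiv:1810.03585.

[3] Benaïm, M., 1999. "Dynamics of stochastic approximation algorithms", in *Séminaire de Probabilités XXXIII*, Springer, 1–68.

[4] Benedicks, M. and Young, L.-S., 1992. "Absolutely continuous invariant measures and random perturbations for certain one-dimensional maps", *Ergodic Theory and Dynamical Systems* 12, 13–37.

[5] Blokh, A. M., 1995. "The 'spectral' decomposition for one-dimensional maps", *Dynamics Reported* 4, 1–59.

[6] Borkar, V. S., 1997. "Stochastic approximation with two time scales", *Systems and Control Letters* 29, 291–294.

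[7] Borkar, V. S., 2006. "Stochastic approximation with 'controlled Markov' noise", *Systems and Control Letters* 55, 139–145.

[8] Borkar, V. S., 2024. "Stochastic approximation with two time scales: the general case", arXiv:2412.19872.

[9] de Melo, W. and van Strien, S., 1993. *One-Dimensional Dynamics*, Springer.

[10] Dobbs, N. and Todd, M., 2015. "Free energy jumps up", arXiv:1512.09245.

[11] Fisher, M. E. and Fuller, A. T., 1958. "On the stabilization of matrices and the convergence of linear iterative processes", *Proceedings of the Cambridge Philosophical Society* 54, 417–425.

[12] Gonchenko, S., Turaev, D. and Shilnikov, L., 2007. "Homoclinic tangencies of arbitrarily high orders in conservative and dissipative two-dimensional maps", *Nonlinearity* 20, 241–275.

[13] Graczyk, J. and Świątek, G., 1997. "Generic hyperbolicity in the logistic family", *Annals of Mathematics* 146, 1–52.

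[14] Hofbauer, F. and Keller, G., 1990. "Quadratic maps without asymptotic measure", *Communications in Mathematical Physics* 127, 319–337.

[15] Il'yashenko, Yu. S. and Yakovenko, S. Yu., 1991. "Finitely-smooth normal forms of local families of diffeomorphisms and vector fields", *Russian Mathematical Surveys* 46(1), 1–43.

[16] Kifer, Y., 2009. "Large deviations and adiabatic transitions for dynamical systems and Markov processes in fully coupled averaging", *Memoirs of the American Mathematical Society* 201(944).

[17] Lyubich, M., 1997. "Dynamics of quadratic polynomials, I–II", *Acta Mathematica* 178, 185–297.

[18] Mattingly, J. C. and Pardoux, E., 2014. "Invariant measure selection by noise: an example", arXiv:1403.3593.

[19] Melby, P., Kaidel, J., Weber, N. and Hübler, A., 2000. "Adaptation to the edge of chaos in the self-adjusting logistic map", *Physical Review Letters* 84, 5991–5993.

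[20] Newhouse, S. E., 1979. "The abundance of wild hyperbolic sets and non-smooth stable sets for diffeomorphisms", *Publications Mathématiques de l'IHÉS* 50, 101–151.

[21] Pemantle, R., 1990. "Nonconvergence to unstable points in urn models and stochastic approximations", *Annals of Probability* 18, 698–712.

[22] Sigmund, K., 1972. "On the space of invariant measures for hyperbolic flows", *American Journal of Mathematics* 94, 31–37.

[23] Thunberg, H., 2001. "Unfolding of chaotic unimodal maps and the parameter dependence of natural measures", *Nonlinearity* 14, 323–337.

[24] Turaev, D., 2010. "Maps close to identity and universal maps in the Newhouse domain", arXiv:1009.0858.

[25] Yaji, V. G. and Bhatnagar, S., 2020. "Stochastic recursive inclusions in two timescales with nonadditive iterate-dependent Markov noise", *Mathematics of Operations Research* 45, 1405–1444.

[26] Young, L.-S., 1992. "Decay of correlations for certain quadratic maps", *Communications in Mathematical Physics* 146, 123–138.

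[27] Yuan, G. and Hunt, B. R., 1999. "Optimal orbits of hyperbolic systems", *Nonlinearity* 12, 1207–1224.
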